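\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oC}{\overline{C}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Gaussian Approximation of the Mutual Information of Non-Separable
Rician MIMO Channels with an Arbitrary Line-of-Sight Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Song and Letaief proved a central limit theorem (CLT) for the mutual information (MI) of an $N\times M$ Rician channel whose line-of-sight (LoS) matrix has bounded norm and whose variance profile is bounded above and below. We determine what happens without the bound on the LoS. The fading is circularly symmetric Gaussian, $N=O(M)$, and the noise-normalized entry variances are $O(1/M)$. Uniformly over all LoS matrices and all such profiles, their variance formula has relative error $O(1/M)$, and the deterministic equivalent of the mean is accurate to $O(\sqrt\kappa/M)$ standard deviations, where $\kappa$ is the rank of the profile. If either the profile is bounded below or the LoS is bounded, we give a necessary and sufficient condition for the CLT. With a profile bounded below, the CLT holds for every LoS when $|M-N|\to\infty$ and for every LoS of norm $o(M)$, and it can fail at norm $M$. Under the original assumptions the total variation error is $O(1/M)$ with exact centering and $O(1/\sqrt M)$ with deterministic centering, and both orders are attained. We also obtain dimension-free bounds for correlated entries and a relative error bound for the outage probability.
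\end{abstract}

\section{Introduction}
The outage probability of a slowly fading multiple-input multiple-output (MIMO) link is the lower tail of its mutual information (MI). In the Weichselberger model~\cite{weich} and in the Fourier model of holographic MIMO~\cite{pizzo}, the channel is, in suitable bases, the sum of a deterministic line-of-sight (LoS) matrix $A$ and a Gaussian matrix with independent entries. The variances of these entries, called the variance profile, need not factor into a transmit part and a receive part.

Zhang, Song and Letaief~\cite[Theorem~1]{zsl} proved a central limit theorem (CLT) for the MI of such non-centered non-separable channels. They assume that the antenna numbers $N$ and $M$ are comparable, that the profile is bounded above and below, and that $\|A\|$ is bounded. The last condition excludes a basic situation: a rank-one LoS at a fixed Rician factor has norm of order $\sqrt M$. Their theorem is also centered at the exact mean and has no rate. This paper addresses these three points.

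\subsection{Existing Works}
Table~\ref{tab} lists the closest results.

\begin{table}[h]
\caption{Closest results.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & LoS & Scattered component & Result\\ \hline
\cite{dumont}, \cite{hkns} & bounded & separable & mean with error $O(1/M)$; CLT\\ \hline
\cite{hln08} & none & variance profile & CLT\\ \hline
\cite{zsl} & bounded & profile bounded above and below & CLT\\ \hline
\cite{zhuang} & none & covariance bounded above and below & mean with error $O(\sqrt\kappa/M)$\\ \hline
This paper & arbitrary & profile bounded above and below & exact condition for the CLT; rates\\ \hline
\end{tabular}
\end{table}

\textbf{First-order analysis:} The deterministic equivalent of the MI for a non-centered profile is due to Hachem, Loubaton and Najim~\cite{hln07}. For separable Gaussian channels its error is $O(1/M)$~\cite{hklnp,dumont}. Zhuang \textit{et al.}~\cite{zhuang} recently treated centered Gaussian channels with a general well-conditioned covariance. One of their error bounds is $O(\sqrt\kappa/M)$, where $\kappa$ is the Kronecker rank of the covariance. The role of this rank is therefore due to them.

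\textbf{Second-order analysis:} Before~\cite{zsl}, CLTs were known for centered separable channels~\cite{hklnp}, centered profiles~\cite{hln08} and non-centered separable channels~\cite{hkns}. A rank-one LoS with i.i.d.\ scattering and a weak Rician factor was studied in~\cite{pmc}. Recent work covers sparse Gram matrices with a profile~\cite{wpj} and real non-Gaussian separable channels~\cite{llp}. For symmetric band matrices, a CLT at slowly growing bandwidth appears in~\cite{shch}. Total variation bounds for spectral statistics, normalized by their exact variance, go back to Chatterjee~\cite{chat}.

\subsection{Challenges}
When $A$ is arbitrary, the variance of the MI can be smaller than any power of $M$. An additive error estimate then says nothing about the standardized MI. Every error has to be bounded by a multiple of the variance formula itself. We do this by keeping the deterministic resolvent as a weight on both sides of the error terms. One term cannot be handled in this way, and for it we use a factorization that is available when the scattering paths have rank one.

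\subsection{Contribution}
The first three items concern Gaussian fading with $N=O(M)$ and a profile bounded above.
\begin{itemize}
\item We prove error bounds for the mean and variance formulas that are relative to the variance and uniform in $A$.
\item When the profile is bounded below, we replace the bound on $\|A\|$ by an explicit condition on its singular values that is necessary and sufficient for the CLT. We also give an exact condition for bounded $A$ and profiles with no lower bound.
\item Under the assumptions of~\cite{zsl}, we find the worst-case rates. In particular, the error of the deterministic equivalent can be of order $M^{-1/2}$, in contrast with the separable case.
\item For Gaussian channels with correlated entries and a small covariance parameter $\eps$, we give bounds in which the dimensions do not appear.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} fixes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves the two theorems. Section~\ref{sec:ex} constructs channels that attain the rates, and Section~\ref{sec:con} lists open points. Three lemmas are proved in the appendices.

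\textit{Notations}: We write $\|X\|$, $\|X\|_F$ and $\|X\|_1$ for the spectral, Frobenius and nuclear norms, $\bar X$ for the entrywise conjugate, $\Re X=(X+X^H)/2$ and $\langle X,X'\rangle=\Tr X^HX'$. The semidefinite order is $\preceq$. Calligraphic letters are linear maps on matrices, and their norms and adjoints refer to this inner product. The map $X\mapsto UXU'^H$ is identified with $U\otimes\bar U'$, whose trace is $\Tr U\,\overline{\Tr U'}$. For an $N\times M$ matrix $X$ we put
\[
\hat X=\begin{bmatrix}0&X\\-X^H&0\end{bmatrix}.
\]
The total variation distance from the law of $U$ to $\mathcal N(0,1)$ is $\dtv(U)$, and $\Phi$ is the standard normal distribution function. The letter $K$ denotes absolute constants, which may change from line to line.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{MIMO Communications}
The receiver knows $H\in\mathbb C^{N\times M}$ and observes $Hx$ in additive $\mathcal{CN}(0,\zeta I)$ noise, with $x\sim\mathcal{CN}(0,I)$. We absorb the factor $\zeta^{-1/2}$ into $H$, so that the MI is
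\begin{equation}
C=\log\det(I+HH^H)=\log\det(I+\hat H).
\end{equation}

\subsection{Non-Separable Correlation}
Let $H=A+Y$, where $A$ is deterministic and $Y$ is a centered, circularly symmetric Gaussian matrix with covariance $\Omega=\E\,\mathrm{vec}(Y)\mathrm{vec}(Y)^H\ne0$. Two subclasses are used below.

\subsubsection{Variance profile} The entries $Y_{ij}$ are independent with variances $s_{ij}$, and $S=(s_{ij})$. This is the model of~\cite{zsl}, with $s_{ij}=\sigma_{ij}^2/(M\zeta)$.

\subsubsection{Uncorrelated scattering} Here $Y=\sum_\ell g_\ell u_\ell v_\ell^H$, a finite sum with i.i.d.\ $\mathcal{CN}(0,1)$ gains and arbitrary deterministic vectors. This class contains variance profiles, sums of independent Kronecker channels, and channels with independent columns.

\subsection{Problem Formulation}
Let $\cR(X)=\E\,YXY^H$ and $\tilde\cR(X)=\E\,Y^HXY$. We seek bounds on the law of $C$ in terms of
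\begin{equation}
\eps=\max\{\|\Omega\|,\|\E\,Y\otimes Y^H\|\},\quad
\rho=\max\{\|\cR(I)\|,\|\tilde\cR(I)\|\},\quad
\kappa=\rank\cR,\quad h=\|\Omega\|_F^2 .
\end{equation}
For a variance profile, $\eps=\max s_{ij}$, $\rho$ is the largest row or column sum of $S$, $\kappa=\rank S\le M$ and $h=\sum s_{ij}^2$. The use of $\|\Omega\|$ and $\rho$ in place of the dimensions follows Bandeira, Boedihardjo and van Handel~\cite{bbvh}. Throughout,
\[
r=2+\rho,\qquad q=1-1/r,
\]
and $\Lambda$ denotes a factor $r^K$ whose absolute exponent may change from line to line.

\section{Main Results}\label{sec:main}
For variance profiles we consider three assumptions, with a constant $c\ge1$ that does not depend on $M$.

\textbf{A.1}: $N\le cM$ and $\max s_{ij}\le c/M$.

\textbf{A.2}: $\min s_{ij}\ge1/(cM)$.

\textbf{A.3}: $\|A\|\le c$.

The theorem in~\cite{zsl} uses all three, together with a lower bound on $N/M$. We write $K_c$ for constants that depend only on $c$, and $\asymp$ for equality up to such constants.

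\subsection{First-order Analysis}
Let $T,\tilde T$ be the positive definite solution of
\begin{equation}\label{eq:T}
T=(P_1+AP_2^{-1}A^H)^{-1},\quad \tilde T=(P_2+A^HP_1^{-1}A)^{-1},\quad
P_1=I+\cR(\tilde T),\quad P_2=I+\tilde\cR(T).
\end{equation}
A solution exists by Brouwer's theorem on $\{0\preceq T\preceq I,\ 0\preceq\tilde T\preceq I\}$. On square matrices of size $N+M$ define
\[
\cS(X)=\E\,\hat YX\hat Y^H=\diag\big(\cR(X_{22}),\tilde\cR(X_{11})\big).
\]
With $P=\diag(P_1,P_2)$, the matrix $G=(P+\hat A)^{-1}$ has diagonal blocks $T,\tilde T$, and $P=I+\cS(G)$. Uniqueness follows from~\cite[Theorem~2.1]{hrs}: if $\Re Z\succ0$ and $\cS$ preserves positivity, then $(Z+\cS(G))G=I$ has exactly one solution with $\Re G\succ0$. The deterministic equivalent of the MI is
\begin{equation}
\oC=\log\det G^{-1}-\tfrac12\Tr G\cS(G)=\log\det P_2-\log\det T-\Tr T\cR(\tilde T).
\end{equation}
For a variance profile this is the expression in~\cite{hln07} and~\cite[Lemma~1]{zsl}.

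\subsection{Second-order Analysis}
\subsubsection{Notations}
Let $\cK(X)=GXG^H$ and
\begin{equation}
V=-\log\det(\mathrm{Id}-\cK\cS).
\end{equation}
Lemma~\ref{lem:det} shows that $0<V<\infty$. For a variance profile, $\cS$ acts only on diagonals, so
\begin{equation}\label{eq:Vprof}
V=-\log\det(I-\mathsf K\mathsf S),\qquad \mathsf K=(|G_{ij}|^2),\qquad
\mathsf S=\begin{bmatrix}0&S\\S^T&0\end{bmatrix}.
\end{equation}
Let $a_1,\dots,a_n$, $n=\min(N,M)$, be the singular values of $A$. Put $\omega_i=(1+a_i^2)^{-1}$, $\omega=\max_i\omega_i$, and
\begin{equation}\label{eq:D}
\delta=\frac{\eps\,\omega}{\sqrt V},\qquad
D=\frac1\omega\Big[M\sum_i\omega_i(1-\omega_i)+\Big(\sum_i\omega_i^2\Big)\Big(|M-N|+\sum_i\omega_i^2\Big)\Big]^{1/2}.
\end{equation}

\subsubsection{Asymptotic Distribution of the MI}
\begin{theorem}[The CLT for an arbitrary LoS]\label{thm:main}
Let $Y$ have a variance profile satisfying \textbf{A.1}, and let $A$ be arbitrary.

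(i) For $M\ge K_c$,
\begin{gather}
\Big|\frac{\Var C}{V}-1\Big|\le\frac{K_c}{M},\qquad
\frac{|\E C-\oC|}{\sqrt V}\le K_c\frac{\sqrt\kappa}{M},\label{eq:main1}\\
\dtv\Big(\frac{C-\E C}{\sqrt V}\Big)\le K_c\Big(\delta+\frac1M\Big),\qquad
\dtv\Big(\frac{C-\oC}{\sqrt V}\Big)\le K_c\Big(\delta+\frac{\sqrt\kappa}M\Big).\label{eq:main2}
\end{gather}

(ii) Under \textbf{A.2}, $V\asymp(\omega D/M)^2$ and $\delta\asymp1/D$.

(iii) Let $M\to\infty$, and assume either \textbf{A.2} or \textbf{A.3}. Then $(C-\oC)/\sqrt V$ converges in law to $\mathcal N(0,1)$ if and only if $\delta\to0$. If $\delta\not\to0$, no affine normalization of $C$ converges to $\mathcal N(0,1)$.
\end{theorem}

Under \textbf{A.1} and \textbf{A.2}, the CLT is thus equivalent to $D\to\infty$. This condition involves only the dimensions and the singular values of $A$.

\begin{corollary}\label{cor}
Assume \textbf{A.1} and \textbf{A.2}. The CLT holds for every $A$ if $|M-N|\to\infty$. It also holds whenever $\|A\|_F^2=o(M^3)$, and so whenever $\|A\|=o(M)$. It fails for $N=M$ and $A=\diag(0,M,\dots,M)$. If $N\ge M/c$ and $\|A\|_F^2=O(M)$, then $V$ is of order one and $\delta=O(1/M)$.
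\end{corollary}

The estimates in~\eqref{eq:main1} are a case of the following non-asymptotic result.

\begin{theorem}[Dimension-free bounds]\label{thm:gen}
Let $N$, $M$, $A$ and $\Omega\neq0$ be arbitrary, subject to $3r^2\eps\le1$. Put $h_*=0$ under uncorrelated scattering and $h_*=h$ otherwise. Then
\begin{gather}
|\E C-\oC|\le\Lambda\eps\sqrt{\kappa V},\qquad |\Var C-V|\le\Lambda\eps(V+h_*),\label{eq:gen1}\\
\dtv\Big(\frac{C-\E C}{\sqrt V}\Big)\le\Lambda\eps\Big(\frac1{\sqrt V}+1+\frac{h_*}V\Big).\label{eq:gen2}
\end{gather}
Moreover $h\le(r+\|A\|)^8V$.
\end{theorem}

\begin{proposition}[Outage probability]\label{prop:out}
In the setting of Theorem~\ref{thm:gen}, for $x\ge0$,
\begin{equation}\label{eq:out}
\Big|\frac{\mathbb P(C\le\oC-x\sqrt V)}{\Phi(-x)}-1\Big|\le
\Lambda\eps\Big[\frac{(1+x)^3}{\sqrt V}+(1+x)^2\Big(1+\frac{h_*}V\Big)+(1+x)\sqrt\kappa\Big]
\end{equation}
whenever the right side is at most $1$.
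\end{proposition}

In the last case of Corollary~\ref{cor}, the right side of~\eqref{eq:out} tends to zero for $x=o(M^{1/3})$. The next result shows that the rates in~\eqref{eq:main2} cannot be improved in that case.

\begin{proposition}[Optimality]\label{prop:opt}
There are absolute constants $c$, $c_0>0$ and $\kappa_0$, and channels with $N=M$ satisfying \textbf{A.1}--\textbf{A.3}, as follows.

(i) For every large $M$ there is such a channel with $\dtv((C-\E C)/\sqrt V)\ge c_0/M$.

(ii) For every $\kappa=4^m\ge\kappa_0$ and every multiple $M$ of $\kappa$, there is such a channel with $\rank S=\kappa$ for which both $\E C-\oC$ and $\dtv((C-\oC)/\sqrt V)$ are at least $c_0\sqrt\kappa/M$.
\end{proposition}

\subsubsection{Comparison with Existing Works}\hfill

\textbf{1. Non-separable profile with bounded LoS.} Our $V$ is the variance in~\cite{zsl}. Indeed, $G_{12}=-TAP_2^{-1}$ and $\tilde T=P_2^{-1}-P_2^{-1}A^HTAP_2^{-1}$, so the $2M\times2M$ matrix $\mathbf B_M$ of that paper is
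\[
\begin{bmatrix}S^T\mathsf K_{12}&S^T\mathsf K_{11}S\\ \mathsf K_{22}&\mathsf K_{21}S\end{bmatrix}
=\begin{bmatrix}S^T&0\\0&I\end{bmatrix}\mathsf K\begin{bmatrix}0&S\\I&0\end{bmatrix}.
\]
Moving the first factor to the end gives $\det(I-\mathbf B_M)=\det(I-\mathsf K\mathsf S)$. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor} contain~\cite[Theorem~1]{zsl}, and Proposition~\ref{prop:out} justifies the outage approximation proposed there.

\textbf{2. General covariance without LoS.} The first bound in~\eqref{eq:gen1} has the dependence on $\kappa$ found in~\cite{zhuang}. It allows any LoS and a singular covariance, and it is relative to $\sqrt V$. Unlike~\cite{zhuang}, it is stated with a parameter $\eps$ that also involves $\|\E\,Y\otimes Y^H\|$.

\textbf{3. Banded profiles.} Let $N=M\ge w$ and $\|A\|\le c$. Suppose that $s_{ij}\le c/w$, that each row and column of $S$ has at most $cw$ nonzero entries, and that $\sum s_{ij}\ge M/c$. Then $h\ge M/(c^3w)$, and~\eqref{eq:gen2} gives the rate $O(1/w)$, however slowly $w$ grows. Centering at $\oC$ adds $O(\sqrt M/w)$.

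\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:gen}}\label{sec:proof}
We use Gaussian integration by parts and the Poincar\'e inequality, as in~\cite{hklnp,dumont}. The standard facts we need are collected in Appendix~\ref{app:use}. There are four steps: normal approximation with exact moments, evaluation of these moments, the order of $V$, and necessity.

Write $\hat Y=\sum_\alpha\xi_\alpha B_\alpha$, where $\xi$ is a real standard Gaussian vector and each $B_\alpha=-B_\alpha^H$ is block off-diagonal. Then $\cS=\sum_\alpha B_\alpha\otimes\bar B_\alpha$ is self-adjoint of rank $2\kappa$. Circular symmetry gives $\E|\Tr\hat YX|^2=\E|\Tr YX_{21}|^2+\E|\Tr Y^HX_{12}|^2$ and $\E\,Y\otimes Y=0$. Therefore
\begin{equation}\label{eq:basic}
\cS(I)\preceq\rho I,\qquad \sum_\alpha|\Tr B_\alpha X|^2\le\eps\|X\|_F^2,\qquad
\Big\|\sum_\alpha B_\alpha\otimes B_\alpha^H\Big\|\le\eps,\qquad \|\cS\|_F^2=2h .
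\end{equation}
By duality, the second bound gives, for scalars $z_\alpha$ and linear maps $\mathcal L$,
\begin{equation}\label{eq:dual}
\Big\|\sum_\alpha z_\alpha B_\alpha\Big\|_F^2\le\eps\sum_\alpha|z_\alpha|^2,\qquad
\sum_\alpha\|\mathcal L(B_\alpha)\|_F^2\le\eps\|\mathcal L\|_F^2 .
\end{equation}
For $t\in[0,1]$ define
\[
Q_t=\big(I+(1-t)\cS(G)+\hat A+\sqrt t\,\hat Y\big)^{-1},
\]
so that $Q_0=G$ and $Q_1=(I+\hat H)^{-1}$. Since $\Re Q_t^{-1}\succeq I$, we have $\|Q_t\|\le1$ and $\Re Q_t\succ0$. With $J=\diag(I_N,-I_M)$ we have $JQ_tJ=Q_t^H$, so $\Re Q_t$ is the block-diagonal part of $Q_t$. From $\partial_\alpha Q_t=-\sqrt t\,Q_tB_\alpha Q_t$ we obtain
\begin{equation}\label{eq:ibp}
\E[\sqrt t\,\hat YQ_t]=t\,\E[\cS(Q_t)Q_t].
\end{equation}

\subsection{Step 1: Normal approximation with exact moments}
The following tool is a variant of the second-order Poincar\'e inequality~\cite{chat}. It is proved in Appendix~\ref{app:normal}.

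\begin{lemma}\label{lem:normal}
Let $F(\xi)$ be real and smooth, with bounded derivatives of every positive order and variance $\sigma^2>0$. Put $U=(F-\E F)/\sigma$. Then $\dtv(U)\le K(\E\|\nabla^2F\|^2)^{1/2}/\sigma$. If $\|\nabla^2F\|\le b$ everywhere, $x\ge0$ and $K(1+x)^3b/\sigma\le1$, then
\[
|\mathbb P(U\le-x)/\Phi(-x)-1|\le K(1+x)^3b/\sigma .
\]
\end{lemma}

Regard $C$ as a function of $\xi$ and let $Q=Q_1$. Then $\partial_\alpha C=\Tr QB_\alpha$. For a real unit vector $e$, write $\sum e_\alpha B_\alpha=\hat b$, so that $\|\hat b\|_F^2=2\|b\|_F^2\le\eps$. We have
\begin{equation}\label{eq:hess}
e^T(\nabla^2C)e=-\Tr Q\hat bQ\hat b=2\Tr Q_{11}bQ_{22}b^H-2\Re\Tr Q_{21}bQ_{21}b .
\end{equation}
Let $s$ be the least of the $n$ singular values of $H$. Both $\|Q_{11}\|\|Q_{22}\|$ and $\|Q_{21}\|^2$ are at most $(1+s^2)^{-1}$. Weyl's inequality gives $\omega^{-1}\le2(1+s^2)(1+\|Y\|^2)$. Hence
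\begin{equation}\label{eq:hessb}
\|\nabla^2C\|\le\min\{\eps,\ 4\eps\omega(1+\|Y\|^2)\}.
\end{equation}

\subsection{Step 2: Evaluation of the mean and the variance}
\subsubsection{Deterministic bounds}
For a word $w=(\alpha_1,\dots,\alpha_k)$ let $B_w=B_{\alpha_1}GB_{\alpha_2}\cdots GB_{\alpha_k}$. Put
\[
\cS_k=(\cS\cK)^{k-1}\cS=\sum_{|w|=k}B_w\otimes\bar B_w,\qquad
v_k=\Tr(\cK\cS)^k=\sum_{|w|=k}|\Tr B_wG|^2\ge0,
\]
and $\cD=\Re G\otimes\overline{\Re G}$.

\begin{lemma}\label{lem:det}
For all $k\ge1$,
\begin{equation}\label{eq:words}
\cS_k(I)\preceq\Lambda q^kI,\qquad\|\cS_k\|\le\Lambda q^k,\qquad
\sum_{|w|=k}|\Tr B_wX|^2\le\Lambda\eps q^k\|X\|_F^2 .
\end{equation}
Moreover $V=\sum_kv_k/k\le2\kappa\log r$, and
\begin{equation}\label{eq:chain}
2h(r+\|A\|)^{-8}\le\|\cK\cS\cK\|_F^2\le\Tr(\cS\cD)^2\le v_2\le2V .
\end{equation}
Finally, $v_k\le\Lambda q^kv_2$ for $k\ge4$, and $v_k\le\Lambda q^kV$ for all $k$.
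\end{lemma}
\begin{proof}
We have $I\preceq P\preceq rI$ and $GPG^H=G^HPG=\Re G$. Thus
\[
\cS\cK(P)=\cS\cK^*(P)=P-I\preceq qP ,
\]
and both $(\cS\cK)^k(I)$ and $(\cS\cK^*)^k(I)$ are at most $rq^kI$. This bounds $\cS_k(I)$ and $\cS_k^*(I)$, and then $\|\cS_k\|$ by~\eqref{eq:cs}. Summing first over $\alpha_1$ with~\eqref{eq:basic} bounds the sum in~\eqref{eq:words} by $\eps\Tr X^H(\cS\cK^*)^{k-1}(I)X$. This proves~\eqref{eq:words}. The map $\cK\cS$ has spectral radius at most $q$ and rank at most $2\kappa$, which gives the claims on $V$.

The first inequality in~\eqref{eq:chain} follows from $\|G^{-1}\|\le r+\|A\|$. The second follows from $\|\cK\cS\cK\|_F^2=\Tr\cS\cK^*\cK\cS\cK\cK^*$ and $\cK^*\cK,\cK\cK^*\preceq\cD$. For the third, let $Y'$ be an independent copy of $Y$. Then
\[
v_2=\E|\Tr G\hat YG\hat Y'|^2,\qquad \Tr(\cS\cD)^2=\E|\Tr(\Re G)\hat Y(\Re G)\hat Y'|^2 .
\]
Multiplying $Y$ and $Y'$ by a common phase preserves their law. Averaging the first trace over this phase gives the second, so Jensen's inequality applies.

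For $k\ge4$ we have $v_k=\Tr[(\cK\cS\cK)\cS(\cK\cS\cK)\cS_{k-3}]\le\Lambda q^kv_2$. For $k\le3$, use $v_k\le3V$ and $q\ge1/2$.
\end{proof}

For the rest of this step assume $3r^2\eps\le1$. The next lemma, proved in Appendix~\ref{app:res}, bounds the resolvent errors by multiples of $V$.

\begin{lemma}\label{lem:res}
Let $t\in[0,1]$, $Q=Q_t$ and $\Delta=tG\cS(Q-G)Q$. For deterministic $X$ and any $U_1,\dots,U_4\in\{G,Q\}$,
\begin{gather}
\E\|QXQ\|_F^2\le\Lambda\|GXG\|_F^2,\qquad
\E\Big\|\sum_\alpha U_1B_\alpha U_2\otimes U_3B_\alpha U_4\Big\|_F^2\le\Lambda V,\label{eq:comp}\\
\|\E Q-G\|_F^2\le\E\|\Delta\|_F^2\le\Lambda\eps V.\label{eq:Delta}
\end{gather}
\end{lemma}

\subsubsection{The mean}
By~\eqref{eq:ibp},
\[
\frac{d}{dt}\E\log\det Q_t^{-1}=-\E\Tr Q_t\cS(G)+\tfrac12\E\Tr Q_t\cS(Q_t)
=\tfrac12\E\Tr(Q_t-G)\cS(Q_t-G)-\tfrac12\Tr G\cS(G).
\]
Let $E_t=\E Q_t-G$, and let $\mathcal V_t$ be the covariance operator of $Q_t$, defined by $\langle X,\mathcal V_tX\rangle=\Var\langle X,Q_t\rangle$. The diagonal blocks of $Q_t-G$ are Hermitian, so integration gives
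\begin{equation}\label{eq:bias}
\E C-\oC=\frac12\int_0^1\big(\langle E_t,\cS E_t\rangle+\Tr\cS\mathcal V_t\big)\,dt .
\end{equation}
The first term has modulus at most $\Lambda\eps V$ by~\eqref{eq:Delta}. This is at most $\Lambda\eps\sqrt{\kappa V}$ because $V\le2\kappa\log r$. For the second term, the Poincar\'e inequality, \eqref{eq:basic} and~\eqref{eq:comp} give
\[
\langle X,\mathcal V_tX\rangle\le\eps\,\E\|Q_tX^HQ_t\|_F^2\le\Lambda\eps\|GX^HG\|_F^2\le\Lambda\eps\langle X,\cD X\rangle .
\]
Therefore
\[
|\Tr\cS\mathcal V_t|\le\Lambda\eps\|\cD^{1/2}\cS\cD^{1/2}\|_1\le\Lambda\eps\big(2\kappa\Tr(\cS\cD)^2\big)^{1/2}\le\Lambda\eps\sqrt{\kappa V}.
\]
This proves the first bound in~\eqref{eq:gen1}.

\subsubsection{The variance}
Let $C=\E C+\sum_{k\ge1}C_k$ be the decomposition of $C$ into Hermite components. The following lemma is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
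For every $\tau\in[0,1]$,
\begin{equation}\label{eq:chaos}
\Big|\sum_{k\ge1}\tau^{k-1}\big(k\,\E C_k^2-v_k\big)\Big|\le\Lambda\eps(V+h_*).
\end{equation}
\end{lemma}

Integrating over $\tau$ proves the second bound in~\eqref{eq:gen1}.

\subsubsection{Distributional bounds}
Let $\sigma^2=\Var C$. In proving~\eqref{eq:gen2} we may assume $|\sigma^2/V-1|\le1/2$, since otherwise the bound is trivial after enlarging $\Lambda$. The total variation distance between $\mathcal N(\mu,\sigma^2/V)$ and $\mathcal N(0,1)$ is at most $K(|\mu|+|\sigma^2/V-1|)$. Lemma~\ref{lem:normal} and~\eqref{eq:hessb} now give~\eqref{eq:gen2}. With~\eqref{eq:chain}, Theorem~\ref{thm:gen} is proved.

Under \textbf{A.1} we have $\eps\le c/M$, $\rho\le c^2$, $h_*=0$ and, by~\eqref{eq:norm}, $\E\|Y\|^4\le K_c$. The same argument with the second bound in~\eqref{eq:hessb} proves Theorem~\ref{thm:main}(i).

For Proposition~\ref{prop:out}, let $\eta$ be the right side of~\eqref{eq:out} with the $\Lambda$ of~\eqref{eq:gen1}. After enlarging $\Lambda$ in the statement, we may assume that $\eta$ is small. The outage event is $\{(C-\E C)/\sigma\le-x'\}$ with $x'=(x\sqrt V+\E C-\oC)/\sigma$. By~\eqref{eq:gen1}, $|x'-x|\le K\eta/(1+x)$, and hence $\Phi(-x')/\Phi(-x)=1+O(\eta)$. Apply the tail bound of Lemma~\ref{lem:normal} with $b=\eps$ if $x'\ge0$, and its total variation bound if $x'<0$.

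\subsection{Step 3: The order of the variance}
Assume \textbf{A.1} and \textbf{A.2}, so that $\eps\asymp1/M$ and $\eps/c^2\le s_{ij}\le\eps$. Put
\[
\gamma_1=\eps\|G_{12}\|_F^2,\qquad\gamma_2=\eps\|T\|_F\|\tilde T\|_F .
\]
Both are at most $K_c$. With $\mathsf K$ fixed, $v_k=\Tr(\mathsf K\mathsf S)^k$ is nondecreasing in the entries of $S$. If all these entries are replaced by $\eps$, the only possible nonzero eigenvalues of $\mathsf K\mathsf S$ are $\gamma_1\pm\gamma_2$. Thus
\begin{equation}\label{eq:mu}
c^{-2k}\mu_k\le v_k\le\mu_k,\qquad\mu_k=(\gamma_1+\gamma_2)^k+(\gamma_1-\gamma_2)^k .
\end{equation}
Lemma~\ref{lem:det} gives $V\asymp v_1+v_2+v_3$, so $V\asymp\gamma_1+\gamma_2^2$.

Next, $G=P^{-1/2}(I+\hat A')^{-1}P^{-1/2}$ with $A'=P_1^{-1/2}AP_2^{-1/2}$. The ordered singular values of $A'$ satisfy $a_i/r\le a_i'\le a_i$. The off-diagonal blocks of $(I+\hat A')^{-1}$ have singular values $a_i'/(1+a_i'^2)$. Its diagonal blocks have eigenvalues $1/(1+a_i'^2)$, and the larger block has $|M-N|$ further eigenvalues equal to one. Therefore
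\[
\gamma_1\asymp\frac1M\sum_i\omega_i(1-\omega_i),\qquad
\gamma_2^2\asymp\frac1{M^2}\Big(\sum_i\omega_i^2\Big)\Big(|M-N|+\sum_i\omega_i^2\Big).
\]
This proves Theorem~\ref{thm:main}(ii).

\subsection{Step 4: Necessity}
Sufficiency in Theorem~\ref{thm:main}(iii) follows from~\eqref{eq:main2}. Conversely, pass to a subsequence on which $\delta$ is bounded away from zero. Then $V=O(\eps^2\omega^2)$, with $\omega\le1$ and $\eps\to0$.

\subsubsection{The MI is asymptotically quadratic}
Under \textbf{A.2}, Step~3 gives $\gamma_1+\gamma_2=O(\eps)$, and we use~\eqref{eq:mu}. Under \textbf{A.3}, \eqref{eq:chain} gives $h=O(\eps^2)$, and we use $v_k\le\|\cS\|_F^k$ for $k\ge2$. In both cases $\sum_{k\ge3}v_k=O(\eps^3)$. By Lemma~\ref{lem:var}, the function $f(\tau)=\sum_kk\tau^{k-1}\E C_k^2$ equals $v_1+\tau v_2+O(\eps^3)$ on $[0,1]$. Consequently
\begin{equation}\label{eq:quad}
\sum_{k\ge3}\E C_k^2\le f(0)+f(1)-2f(1/2)=O(\eps^3).
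\end{equation}

\subsubsection{The quadratic part has a large eigenvalue}
Under \textbf{A.3}, let $u,v$ be the coordinate vectors of an entry with $s_{ij}=\eps$. Under \textbf{A.2}, let $u,v$ be unit left and right singular vectors for the least singular value of $A$. In this case $D$ is bounded, so $\omega\to1$ by~\eqref{eq:D}. In both cases $\|A^Hu\|$ and $\|Av\|$ are bounded, and
\[
\beta^2:=\Big(\sum_{u_iv_j\ne0}|u_i|^2|v_j|^2/s_{ij}\Big)^{-1}\ge\eps/c^2 .
\]
Take as coordinates $\xi$ the normalized real and imaginary parts of the entries of $Y$. The perturbations $b=\beta uv^H/\sqrt2$ and $\mathrm ib$ then correspond to unit vectors $e$. By~\eqref{eq:hess}, the two second derivatives of $C$ add up to
\[
2\beta^2(u^HQ_{11}u)(v^HQ_{22}v)\ge\frac{2\beta^2}{(1+\|H^Hu\|^2)(1+\|Hv\|^2)} .
\]
The means of $\|H^Hu\|^2$ and $\|Hv\|^2$ are bounded. By Jensen's inequality, $\E\nabla^2C$ has an eigenvalue at least $c'\eps$ for a constant $c'>0$.

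\subsubsection{The limit is not Gaussian}
The component $C_2$ is the centered version of $\frac12\xi^T(\E\nabla^2C)\xi$. Diagonalizing it and using~\eqref{eq:quad}, we obtain
\[
(C-\E C)/\eps=\ell Z+\lambda(Z^2-1)+Z'+o_{L^2}(1).
\]
Here $Z$ is standard normal, $Z'$ is centered and independent of $Z$, and $\lambda\ge c'/2$. The numbers $\ell$, $\lambda$ and $\Var Z'$ are bounded because $\Var C=O(\eps^2)$. Along a further subsequence, the law converges to a convolution with a nondegenerate non-Gaussian factor. By Cram\'er's decomposition theorem the limit is not Gaussian. By the convergence of types theorem, no other affine normalization has limit $\mathcal N(0,1)$. This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim follows from $D^2\ge|M-N|$. Suppose that $D$ is bounded along a subsequence. Then $n=M-O(1)$, all but $O(1)$ of the $\omega_i$ are at most $1/2$, and these have sum $O(1/M)$. By the Cauchy--Schwarz inequality, $n+\|A\|_F^2=\sum1/\omega_i$ is then at least of order $M^3$. This proves the second claim. In the stated example $D^2\to2$. Finally, splitting $\omega_i=\omega_i(1-\omega_i)+\omega_i^2$ gives
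\[
\sqrt2\,\omega D\ge\sum_i\omega_i\ge n^2/(n+\|A\|_F^2),
\]
while $\omega D\le K_cM$ always holds. Theorem~\ref{thm:main}(ii) gives the last claim.
\end{proof}

\section{Examples Attaining the Rates}\label{sec:ex}
This section proves Proposition~\ref{prop:opt}. We take $N=M$, and $\theta\in(0,1)$ is a small absolute constant. The $O(\cdot)$ constants do not depend on $\theta$.

\subsection{Exact Centering}
Let $A=0$ and $s_{ij}=\eps=\theta/M$. Write $C=F_0+F_1$, where $F_0=\|Y\|_F^2=\eps\|\xi\|^2/2$ has variance $\theta^2$. Since $Q_1=I-\hat Y+\hat Y^2-\hat Y^3Q_1$, we have $\partial_\alpha F_1=-\Tr\hat Y^3Q_1B_\alpha$. With~\eqref{eq:basic} and~\eqref{eq:hess} this gives
\[
\|\nabla F_1\|^2\le2\theta\|Y\|^6,\qquad\|\nabla^2F_1\|\le2\eps\|Q_1-I\|\le2\eps\|Y\| .
\]
By~\eqref{eq:norm}, the $L^4$ norms of $\nabla F_0$, $\nabla F_1$ and $\nabla^2F_1$ are $O(\theta)$, $O(\theta^2)$ and $O(\eps\sqrt\theta)$. In particular $\Var F_1=O(\theta^4)$ and $\sigma=\theta(1+O(\theta))$.

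With $\xi'$ as in Appendix~\ref{app:use}, put $\Gamma=\int_0^1\nabla C(\xi)\cdot\E[\nabla C(\xi')\mid\xi]\,d\tau$. By~\eqref{eq:cov}, $\E\Gamma=\sigma^2$. The same expression for $F_0$ equals $\eps F_0$. By the product rule and H\"older's inequality, the gradient of $\Gamma-\eps F_0$ has $L^2$ norm $O(\eps\theta^{3/2})$. With $U=(C-\E C)/\sigma$, the Poincar\'e inequality yields
\[
\Gamma/\sigma^2-1=M^{-1}\big(U+O_{L^2}(\sqrt\theta)\big).
\]
By~\eqref{eq:cov} again, $\E\,Ug(U)=\E\,g'(U)\Gamma/\sigma^2$. For $g(u)=e^{-u^2/2}$ this reads
\[
2\,\E\,Ug(U)=-M^{-1}\big(\E\,U^2g(U)+O(\sqrt\theta)\big).
\]
Theorem~\ref{thm:main} gives $\E\,U^2g(U)\to2^{-3/2}$. For small $\theta$ and large $M$, therefore, $|\E\,Ug(U)|\ge1/(10M)$. Since $Ug(U)$ is an odd function of $(C-\E C)/\sqrt V$ bounded by one, part (i) follows.

\subsection{Deterministic Centering}
Let $\kappa=4^m$ and $M=\kappa\ell$. On $\mathbb F_2^{2m}$ put $p(x)=x_1x_2+\dots+x_{2m-1}x_{2m}$ and $\mathsf H_{xy}=(-1)^{p(x+y)}$. The matrix $\mathsf H$ is symmetric, $\mathsf H^2=\kappa I$, and each row sums to $\sqrt\kappa$. Since $p$ is a quadratic form, any four points satisfy $\sum_{i<j}p(x^i+x^j)=p(x^1+x^2+x^3+x^4)$ in $\mathbb F_2$. Hence
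\begin{equation}\label{eq:tetra}
\sum_{x^1,\dots,x^4}\ \prod_{i<j}\mathsf H_{x^ix^j}=\kappa^{7/2}.
\end{equation}
Define
\[
U=\kappa^{-1/2}\mathsf H\otimes I_\ell,\qquad L=\mathsf H\otimes\mathbf 1_\ell\mathbf 1_\ell^T,\qquad
A=\tfrac12(I+U),\qquad s_{ij}=\theta(2+L_{ij})/M .
\]
Then $A$ is an orthogonal projection, $\theta\le Ms_{ij}\le3\theta$ and $\rank S=\kappa$. Also $V=O(1)$, by~\eqref{eq:words} with $X=G$.

We evaluate~\eqref{eq:bias}. Its first term is $O(1/M)$. For the second, let
\[
R=(I+\hat A)^{-1}=\begin{bmatrix}\Psi&-\Upsilon\\ \Upsilon&\Psi\end{bmatrix},\qquad
\Psi=\frac{3I-U}4,\qquad\Upsilon=\frac{I+U}4,
\]
and let $\mathcal V$ be the covariance operator of $R\hat YR$, which has norm at most $\eps$. Since $\|Q_t-R\|\le\rho+\|Y\|$, the Poincar\'e inequality gives
\[
\Var\Tr X(Q_t+\sqrt t\,R\hat YR)\le\eps\,\E\|Q_tXQ_t-RXR\|_F^2\le K\eps\theta\|X\|_F^2 .
\]
Thus $\|\mathcal V_t-t\mathcal V\|\le K\eps\sqrt\theta$. Also $\|\cS\|_1\le\sqrt{2\kappa}\,\|\cS\|_F\le K\theta\sqrt\kappa$. The diagonal entries of $R\hat YR$ are $2\Re(\Psi Y\Upsilon)_{ii}$ and $2\Re(\Upsilon Y\Psi)_{jj}$. It follows that
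\[
\E C-\oC=\sum_{i,j,a,b}s_{ij}s_{ab}\Psi_{ia}\Upsilon_{aj}\Psi_{jb}\Upsilon_{bi}
+O\Big(\frac{\theta^{5/2}\sqrt\kappa+1}{M}\Big).
\]

Expand the six factors. Up to bounded coefficients, each term is $\theta^2M^{-2}$ times a sum
\[
\sum_{i,j,a,b}X_{ij}X'_{ab}U^{(1)}_{ia}U^{(2)}_{aj}U^{(3)}_{jb}U^{(4)}_{bi},\qquad
X,X'\in\{\mathbf 1\mathbf 1^T,L\},\quad U^{(k)}\in\{I,U\}.
\]
If $X=\mathbf 1\mathbf 1^T$, summing over $i$ and $j$ bounds this by $\|U^{(4)}U^{(1)}\|_F\|U^{(2)}U^{(3)}\|_F=M$. If $U^{(1)}=I$, then for each $i$ the sum over $j,b$ is a bilinear form of $U^{(3)}$ on two unit vectors, so the bound is again $M$. By cyclic symmetry, the only remaining term has $X=X'=L$ and all $U^{(k)}=U$. Its coefficient is $1/256$, and by~\eqref{eq:tetra} its sum is $\ell\kappa^{-2}\kappa^{7/2}=M\sqrt\kappa$. We conclude that
\[
\E C-\oC=\frac{\theta^2\sqrt\kappa}{256M}\big(1+O(\sqrt\theta)\big)+O(1/M).
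\]
Choosing $\theta$ small and then $\kappa_0$ large proves the lower bound on the bias.

By Theorem~\ref{thm:main} and Corollary~\ref{cor}, the law of $(C-\oC)/\sqrt V$ is within $K_c/M$ of $\mathcal N(\mu,1)$ in total variation, where $\mu=(\E C-\oC)/\sqrt V$ is of order $\sqrt\kappa/M\le1$. Enlarging $\kappa_0$ completes part (ii). The choice $\kappa=M$ gives the order $M^{-1/2}$.

\section{Conclusion and Future Works}\label{sec:con}
Under the upper bounds in \textbf{A.1}, the mean and variance formulas of~\cite{zsl} remain accurate on the scale of the fluctuations for every LoS matrix. Gaussianity can fail, and we found exactly when it does, provided that the profile is bounded below or the LoS is bounded. If neither holds, we have proved only that $\delta\to0$ is sufficient. Our constants grow polynomially with the signal-to-noise ratio of the scattered component, and the proofs require Gaussian fading. These three restrictions are left open.

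\appendices
\section{Proof of Lemma~\ref{lem:res}}\label{app:res}
\subsection{Comparison of $Q$ with $G$}
Let $W=Q^{-1}-G^{-1}=\sqrt t\,\hat Y-t\cS(G)$. Then $Q=(I-QW)G=G(I-WQ)$, and
\[
(I-QW)^H(I-QW)\preceq Z,\qquad(I-WQ)(I-WQ)^H\preceq Z,\qquad Z:=4(r^2I+\hat Y^H\hat Y)\succeq I .
\]
By~\eqref{eq:mom}, $\|\E Z^p\|\le\Lambda$ for $p\le4$.

Suppose that $L_1,\dots,L_p$, $p\le4$, are random matrices with $L_i^HL_i\preceq Z_i\in\{Z,\bar Z\}$. The $Z_i$ commute when they act on different tensor factors. By the arithmetic--geometric mean inequality, $Z_1\otimes\dots\otimes Z_p$ is at most the average of the operators $Z_i^p$, each acting on its own factor. So every deterministic array $\psi$ satisfies
\begin{equation}\label{eq:tensor}
\E\|(L_1\otimes\dots\otimes L_p)\psi\|^2\le\Lambda\|\psi\|^2 .
\end{equation}
The case $p=2$, applied to $QXQ=(I-QW)(GXG)(I-WQ)$, is the first bound in~\eqref{eq:comp}.

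For the second, put
\[
\varphi(U,U')=\Big\|\sum_\alpha UB_\alpha U'\otimes\overline{UB_\alpha U'}\Big\|_F^2
=\sum_{\alpha,\beta}|\langle UB_\alpha U',UB_\beta U'\rangle|^2 .
\]
For $U,U'\in\{G,Q\}$, \eqref{eq:tensor} with $p=4$ and~\eqref{eq:chain} give $\E\varphi(U,U')\le\Lambda\varphi(G,G)=\Lambda\|\cK\cS\cK\|_F^2\le\Lambda V$. By the Cauchy--Schwarz inequality, the squared norm of the sum in~\eqref{eq:comp} is at most $\varphi(U_1,U_2)^{1/2}\varphi(U_3,U_4)^{1/2}$. This proves~\eqref{eq:comp}.

\subsection{The Fluctuating Part of $\Delta$}
Let $R=\E Q$, $E=R-G$ and $\Theta=t\cS(Q-R)$. Then $\Theta$ is Hermitian and centered, and
\begin{equation}\label{eq:split}
\Delta=G\Theta Q+tG\cS(E)Q .
\end{equation}
The matrix $X=G\Theta G$ has derivatives $\partial_\beta X=t^{3/2}\mathcal L(B_\beta)$, where $\mathcal L(U)=\sum_\alpha(GB_\alpha Q)U(QB_\alpha G)$. The Poincar\'e inequality, \eqref{eq:dual} and~\eqref{eq:comp} give
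\[
\E\|X\|_F^2\le\sum_\beta\E\|\partial_\beta X\|_F^2\le\eps\,\E\|\mathcal L\|_F^2\le\Lambda\eps V .
\]
Next, $G\Theta Q=X(I-WQ)$ has Frobenius norm at most $r\|X\|_F+\|X\hat Y\|_F$. Applying~\eqref{eq:mult} to $X^H$, we obtain
\begin{equation}\label{eq:fluct}
\E\|G\Theta Q\|_F^2\le\Lambda\eps V .
\end{equation}

We also need a spectral norm bound. For a unit vector $x$, the map $U\mapsto\cS(U)x$ has squared Frobenius norm
\[
\sum_j\Big\|\sum_\alpha(B_\alpha^Hx)_jB_\alpha\Big\|_F^2\le\eps\sum_\alpha\|B_\alpha^Hx\|^2\le\eps\rho .
\]
Since $U\mapsto QUQ$ is a contraction, the Poincar\'e inequality and~\eqref{eq:dual} give $\E\|\Theta x\|^2\le\eps^2\rho$. Hence $\|\E\,\Theta Q\|\le\eps\sqrt\rho$.

\subsection{Stability of the Mean}
Let $P'=I+(1-t)\cS(G)+t\cS(R)$, so that $I\preceq P'\preceq rI$. By~\eqref{eq:ibp}, $(P'+\hat A)R=I-\E\,\Theta Q$. Multiply on the left by $R^H$, take Hermitian parts, and conjugate by $J$. This gives $RP'R^H\preceq\Re R+\eps\sqrt\rho\,I$. Since $\eps\rho^{3/2}\le1$,
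\[
t\cS(RP'R^H)\preceq t\cS(R)+I\preceq P' .
\]
Thus every iterate of the positive map $U\mapsto t\cS(RUR^H)$ sends $I$ to a matrix at most $rI$.

Let $\mathcal T(U)=tG\cS(U)R$. Then
\[
\mathcal T^k(U)=t^k\sum_{\alpha_1,\dots,\alpha_k}(GB_{\alpha_1}\cdots GB_{\alpha_k})\,U\,(B_{\alpha_k}^HR\cdots B_{\alpha_1}^HR).
\]
Apply~\eqref{eq:cs}, using $G\cS_k(I)G^H\preceq\Lambda q^kI$ for the left factors and the preceding bound for the right factors. We get $\|\mathcal T^k\|\le\Lambda q^{k/2}$, so $\|(\mathrm{Id}+\mathcal T)^{-1}\|\le\Lambda$.

Finally, $Q-G=-GWQ$ and~\eqref{eq:ibp} give $E=-\E\Delta$. By~\eqref{eq:split}, this means $(\mathrm{Id}+\mathcal T)E=-\E\,G\Theta Q$. So~\eqref{eq:fluct} gives $\|E\|_F^2\le\Lambda\eps V$. Inserting both bounds in~\eqref{eq:split} proves~\eqref{eq:Delta}.

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
Take $t=1$. Let $\xi'$ be the $\tau$-correlated copy of $\xi$ from Appendix~\ref{app:use}, and let $Q',\Delta'$ be the corresponding copies of $Q,\Delta$. For a word $w$ of length $k$ and a letter $\alpha$, abbreviate
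\[
\{X\}=\Tr B_wX,\qquad\{X,X'\}=\Tr B_wXB_\alpha X' .
\]
Sums run over all of $w,\alpha,\beta$ that occur. Put $x_k(\tau)=\E\sum\{Q\}\overline{\{Q'\}}$ and $y_k=x_k(1)\ge|x_k(\tau)|$. By~\eqref{eq:cov}, $x_1(\tau)=\sum_kk\tau^{k-1}\E C_k^2$.

\subsection{A Recursion}
For a smooth function $f(\xi,\xi')$ that is bounded together with its derivatives, integration by parts in $Q-G=-GWQ$ gives
\begin{equation}\label{eq:ibp2}
\E[(Q-G+\Delta)f]=-\sum_\beta\E\big[GB_\beta Q\,(\partial_\beta+\tau\partial'_\beta)f\big].
\end{equation}
With $f=\overline{\{Q'\}}$ we obtain
\[
x_k=v_k+e_1-e_2+\tau\,\E\sum\{G,Q\}\overline{\{Q',Q'\}},\qquad
e_1=\sum\{G\}\overline{\{\E Q-G\}},\quad e_2=\E\sum\{\Delta\}\overline{\{Q'\}} .
\]
Now apply the conjugate of~\eqref{eq:ibp2}, with $\xi$ and $\xi'$ exchanged, to the first argument of $\{Q',Q'\}$. Since $B_wGB_\alpha=B_{w\alpha}$, the result is
\begin{equation}\label{eq:rec}
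x_k=v_k+\tau x_{k+1}+e_1-e_2+\tau(-e_3+e_4+\tau e_5),
\end{equation}
where
\begin{gather*}
e_3=\E\sum\{G,Q\}\overline{\{\Delta',Q'\}},\qquad
e_4=\E\sum\{G,Q\}\overline{\{GB_\beta Q',Q'B_\beta Q'\}},\\
e_5=\E\sum\Tr(B_wGB_\alpha QB_\beta Q)\,\overline{\Tr(B_wGB_\beta Q'B_\alpha Q')} .
\end{gather*}

\subsection{The First Four Errors}
We use the Cauchy--Schwarz inequality, Lemma~\ref{lem:det} and~\eqref{eq:Delta}. Note that $\E\sum|\{G,Q\}|^2=y_{k+1}$ and $\sum_\alpha\|\Delta'B_\alpha Q'\|_F^2\le\rho\|\Delta'\|_F^2$. This gives
\[
|e_1|\le\Lambda\eps q^kV,\qquad|e_2|\le\Lambda\eps(q^kVy_k)^{1/2},\qquad|e_3|\le\Lambda\eps(q^kVy_{k+1})^{1/2}.
\]
For $e_4$, consider the maps $X\mapsto(\Tr B_wX)_w$ and $X\mapsto(\Tr B_\alpha X)_\alpha$. Their squared norms are at most $\Lambda\eps q^k$ and $\eps$. The array $\sum_\beta\{GB_\beta Q',Q'B_\beta Q'\}$, indexed by $(w,\alpha)$, is the image under their tensor product of a rearrangement of the entries of $\sum_\beta GB_\beta Q'\otimes Q'B_\beta Q'$. By~\eqref{eq:comp}, its mean squared norm is at most $\Lambda\eps^2q^kV$. So $e_4$ obeys the same bound as $e_3$.

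\subsection{The Last Error}
Let $\Pi_k=\sum_{|w|=k}B_w\otimes B_w^H$. Then
\[
e_5=\E\Tr\big[\Pi_k(G\otimes Q'^H)\Pi_1(Q\otimes Q'^H)\Pi_1(Q\otimes G^H)\big].
\]
We have $\|\Pi_1\|\le\eps$ and $\|\Pi_k\|_F=\|\cS_k\|_F\le\Lambda q^k\sqrt h$. For every covariance, therefore, $|e_5|\le\Lambda\eps q^kh$.

Under uncorrelated scattering, $\cS$ also has a representation $\sum B_\alpha\otimes\bar B_\alpha$ with rank-one matrices $B_\alpha=b_\alpha c_\alpha^H$. They are the matrices with $u_\ell v_\ell^H$ in the upper right block, together with their adjoints. For fixed $Q$ and $Q'$, the sums defining $e_5$, $y_{k+1}$ and $\Pi_1$ depend on the $B_\alpha$ only through $\cS$. We may therefore evaluate them in this representation, in which also $B_w=b_wc_w^H$. Then $e_5=\E\Tr L_1L_2L_3$ with
\[
(L_1)_{w\alpha}=(c_w^HGb_\alpha)\overline{(c_\alpha^HQ'b_w)},\quad
(L_2)_{\alpha\beta}=(c_\alpha^HQb_\beta)\overline{(c_\beta^HQ'b_\alpha)},\quad
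(L_3)_{\beta w}=(c_\beta^HQb_w)\overline{(c_w^HGb_\beta)} .
\]
Here $|(L_1)_{w\alpha}|=|\Tr B_wGB_\alpha Q'|$ and $|(L_3)_{\beta w}|=|\Tr B_wGB_\beta Q|$. So $\E\|L_1\|_F^2=\E\|L_3\|_F^2=y_{k+1}$. Moreover,
\[
(L_2)_{\alpha\beta}=(c_\alpha\otimes b_\alpha)^H(Q\otimes Q'^H)(b_\beta\otimes c_\beta).
\]
The matrix $\sum_\beta(b_\beta\otimes c_\beta)(b_\beta\otimes c_\beta)^H$ is $\Pi_1$ times the unitary that swaps the two factors. Hence $\|L_2\|\le\eps$ and $|e_5|\le\eps y_{k+1}$.

\subsection{Solving the Recursion}
Insert these bounds in~\eqref{eq:rec} and use the arithmetic--geometric mean inequality. In both cases,
\begin{equation}\label{eq:rec2}
|x_k-v_k-\tau x_{k+1}|\le\eps(y_k+2y_{k+1})+\Lambda\eps q^k(V+h_*).
\end{equation}
The number $y_*=\sup_kq^{-k}y_k$ is finite by~\eqref{eq:words}. At $\tau=1$, \eqref{eq:rec2} and $v_k\le\Lambda q^kV$ give
\[
y_*\le\Lambda(V+h_*)+(q+3\eps)y_* .
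\]
Since $q+3\eps\le1-1/(2r)$, we get $y_*\le\Lambda(V+h_*)$. The right side of~\eqref{eq:rec2} is thus at most $\Lambda\eps q^k(V+h_*)$. Multiplying by $\tau^{k-1}$ and summing over $k$ proves~\eqref{eq:chaos}.

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
We combine Stein's method on Gaussian space~\cite{chat,np} with a Brownian martingale representation, a device used for CLTs in~\cite{emz}. The tail bound uses Cram\'er's exponential tilt; see~\cite{cfs} for moderate deviations from Stein identities. Normalize $\E F=0$ and $\sigma=1$.

\subsection{Total Variation}
Realize $\xi$ as the value $\xi_1$ of a Brownian motion $(\xi_t)$. Put
\[
g_t=\E[\nabla F(\xi_1)\mid\xi_t],\qquad H_t=\E[\nabla^2F(\xi_1)\mid\xi_t],\qquad
u_t=\int_0^tg_s\,ds,\qquad H_*=\sup_t\|H_t\| .
\]
Then $F=\int_0^1g_t\cdot d\xi_t$ and $dg_t=H_t\,d\xi_t$. The Clark--Ocone formula for $f(F)$ and It\^o's product rule give
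\begin{equation}\label{eq:stein}
\E\,Ff(F)=\E\,\Gamma f'(F),\qquad\Gamma=u_1\cdot g_1=\Gamma_0+\Gamma_1,\qquad
\Gamma_0=\int_0^1\|g_t\|^2dt,\quad\Gamma_1=\int_0^1u_t\cdot H_t\,d\xi_t .
\end{equation}
Here $\E\Gamma_0=1$. Let $b_2^2=\E\|\nabla^2F\|^2$. Doob's inequality gives $\E H_*^2\le4b_2^2$.

The Malliavin derivative of $\Gamma_0$ at time $s$ is $2\int_s^1H_tg_t\,dt$, of norm at most $2H_*\sqrt{\Gamma_0}$. So the derivative of $\sqrt{\Gamma_0+\eta}$ has norm at most $H_*$ for every $\eta>0$. The Poincar\'e inequality on Wiener space gives $\Var\sqrt{\Gamma_0}\le4b_2^2$. Since $\|\sqrt{\Gamma_0}\|_{L^2}=1$, it follows that $\|\sqrt{\Gamma_0}-1\|_{L^2}\le4b_2$ and $\E|\Gamma_0-1|\le8b_2$.

The quadratic variation of $\Gamma_1$ is at most $H_*^2\Gamma_0$. The Burkholder--Davis--Gundy (BDG) inequality gives $\E|\Gamma_1|\le K\,\E H_*\sqrt{\Gamma_0}\le Kb_2$. By~\eqref{eq:stein} and~\eqref{eq:tv}, $\dtv(F)\le2\E|\Gamma-1|\le Kb_2$.

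\subsection{Tails}
Now $H_*\le b$, and $(1+x)^3b$ is small. Gaussian concentration gives $\|\sqrt{\Gamma_0}-1\|_{L^p}\le Kb\sqrt p$ for $p\ge2$. For continuous martingales the BDG constant in $L^p$ is $O(\sqrt p)$~\cite{by}. Hence
\[
\|\Gamma-1\|_{L^p}\le K(b\sqrt p+b^2p).
\]
Let $\psi(x)=\E e^{xF}\ge1$, and let $\E_x$ be expectation under the density $e^{xF}/\psi(x)$. Since $\E e^{4xF-8x^2\Gamma_0}\le1$, the Cauchy--Schwarz inequality and the concentration of $\sqrt{\Gamma_0}$ give $\psi(2x)\le(\E e^{8x^2\Gamma_0})^{1/2}\le2e^{8x^2}$. With $p=1+x^2$, H\"older's inequality yields
\[
\E_x|\Gamma-1|\le\|\Gamma-1\|_{L^{2p}}\,\psi(2x)^{1/(2p)}\le Kb(1+x).
\]
By~\eqref{eq:stein}, $(\log\psi)'(x)=x\,\E_x\Gamma$. So $\log\psi(x)=x^2/2+O(b(1+x)^3)$.

Put $U'=F-x$. Applying~\eqref{eq:stein} to $u\mapsto e^{xu}f(u-x)$ gives
\[
\E_x[U'f(U')-f'(U')]=\E_x\big[(\Gamma-1)(xf(U')+f'(U'))\big].
\]
By~\eqref{eq:tv}, the tilted law of $U'$ is within $Kb(1+x)^2$ of $\mathcal N(0,1)$ in total variation. Therefore
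\[
\mathbb P(F\ge x)=\psi(x)e^{-x^2}\,\E_x\big[e^{-xU'}\mathbf 1_{U'\ge0}\big]
=\psi(x)e^{-x^2}\big(e^{x^2/2}\Phi(-x)+O(b(1+x)^2)\big).
\]
Since $e^{x^2/2}\Phi(-x)\ge1/(K(1+x))$, this equals $\Phi(-x)(1+O(b(1+x)^3))$. Replacing $F$ by $-F$ proves the lemma.

\section{Useful Results}\label{app:use}
\textit{1. Gaussian calculus~\cite{np}.} The Poincar\'e inequality is $\E\|f-\E f\|^2\le\sum_\alpha\E\|\partial_\alpha f\|^2$. Let $\xi'=\tau\xi+\sqrt{1-\tau^2}\,\xi''$, with $\xi''$ an independent copy of $\xi$. For real $f,g$ with square-integrable gradients, and with $f_k$ the Hermite components of $f$,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(g,f)=\int_0^1\E\,\nabla g(\xi)\cdot\nabla f(\xi')\,d\tau,\qquad
\E\,\nabla f(\xi)\cdot\nabla f(\xi')=\sum_{k\ge1}k\tau^{k-1}\E f_k^2 .
\end{equation}

\textit{2. Stein's bound~\cite[Chapter~3]{np}.} For an integrable random variable $U$,
\begin{equation}\label{eq:tv}
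\dtv(U)\le\sup\big\{|\E[Uf(U)-f'(U)]|:\ f\in C^1,\ \|f\|_\infty\le2,\ \|f'\|_\infty\le2\big\}.
\end{equation}

\textit{3. Norm of the scattered component.} For a variance profile and $1\le p\le12$,
\begin{equation}\label{eq:norm}
(\E\|Y\|^p)^{1/p}\le K\sqrt{\eps(N+M)} .
\end{equation}
This is the classical bound when all variances equal $\eps$. In general, add an independent Gaussian matrix that raises all variances to $\eps$ and apply Jensen's inequality.

\textit{4. Norm of a linear map.} Applying the Cauchy--Schwarz inequality to $\sum_i\langle U_i^HX',XU_i'\rangle$ gives
\begin{equation}\label{eq:cs}
\Big\|\sum_iU_iXU_i'\Big\|_F\le\Big\|\sum_iU_iU_i^H\Big\|^{1/2}\Big\|\sum_iU_i'U_i'^H\Big\|^{1/2}\|X\|_F .
\end{equation}

\textit{5. Multiplication by $\hat Y$.} For a vector- or matrix-valued function $f(\xi)$,
\begin{equation}\label{eq:mult}
\E\|\hat Yf\|_F^2\le4\rho\Big(\E\|f\|_F^2+\sum_\alpha\E\|\partial_\alpha f\|_F^2\Big).
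\end{equation}
Indeed, let $\mathcal A=\sum_\alpha B_\alpha\partial_\alpha$. Pointwise, $\|\mathcal Af\|_F^2\le\rho\sum_\alpha\|\partial_\alpha f\|_F^2$. So $\mathcal A$ maps Hermite degree $k$ to degree $k-1$ with norm at most $\sqrt{\rho k}$. Its adjoint maps degree $k$ to degree $k+1$ with norm at most $\sqrt{\rho(k+1)}$. Multiplication by $\hat Y$ equals $\mathcal A-\mathcal A^*$, which proves~\eqref{eq:mult}. Apply it repeatedly to $f=\hat Y^px$, with $x$ a fixed vector. This is a polynomial of degree at most $p$, so we obtain
\begin{equation}\label{eq:mom}
\E(\hat Y^H\hat Y)^p\preceq(4\rho)^p\,p!\,I .
\end{equation}

\end{document}
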